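\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,enumerate,bbm,amsmath,amssymb}
\newcommand{\F}{{\cal F}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sect}[1]{\bigskip\bigskip\noindent{\bf #1}\par\nopagebreak\bigskip}
\newcommand{\subsect}[1]{\bigskip\noindent{\it #1}\par\nopagebreak\bigskip}
\newcommand{\head}[1]{\medskip\noindent{\sc #1}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Nearest neighbors for Gaussian functional data: A consistency criterion and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $k$-nearest neighbors ($k$-NN) classifier for two non-degenerate Gaussian populations in a separable Banach space.

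First, we determine all the pairs of populations for which the classifier is consistent in every continuous norm. This happens if and only if the difference of the two covariances is of trace class relative to their sum. The means play no role, and the populations may be mutually singular.

Second, for equivalent populations and any given norm, we show that the ratio of the two masses of a small ball approximates the Radon-Nikodym derivative times an explicit factor that depends only on the radius. This factor can degenerate. Brownian motion and mixed fractional Brownian motion with index above $3/4$ have equivalent laws, yet the $k$-NN rule in the supremum norm labels a new curve as Brownian with probability tending to one.

\medskip\noindent
{\it Key words and phrases}. Functional data, nearest neighbors, Gaussian measures, Feldman-H\'ajek dichotomy, trace class, small ball probabilities.

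\noindent
{\it AMS 2020 subject classification}. Primary 62H30; secondary 62R10, 60G15, 60G30.
\end{abstract}

\sect{1. Introduction}

\subsect{1.1 Some background on the functional $k$-NN rule}

Let $X$ be a random element of a separable Banach space $(\F,\|\cdot\|)$ and let $Y\in\{0,1\}$ be its label. We write $p=P\{Y=0\}\in(0,1)$ and denote by $\mu_i$ the distribution of $X$ given $Y=i$. From $n$ independent copies of $(X,Y)$, the $k$-NN classifier $g_n$ assigns to $x$ the majority label among the $k=k_n$ observations closest to $x$. We call it {\it consistent} if, for every sequence with $k_n\to\infty$ and $k_n/n\to0$, the error $P\{g_n(X)\ne Y\}$ tends to the Bayes error $L^*$.

In finite dimension consistency always holds (Stone 1977). In infinite dimension it can fail, and C\'erou and Guyader (2006) related it to the differentiation of the regression function along small balls. As far as we know, the literature offers two ways of checking this property in Gaussian models.

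One is to prove a density theorem valid for all Borel sets. Preiss (1981) showed that such a theorem can fail for a Gaussian measure, and Ti\v ser (1988) proved it in Hilbert space when the covariance eigenvalues decay very fast. Wang et al.\ (2026) have shown that, for the Hilbert norm, it holds exactly when the number of eigenvalues in $(t,2t]$ is bounded in $t$; see Wang (2026) for equivalent norms. This forces exponential decay, and so excludes Brownian motion and most processes of finite smoothness.

The other is to use that {\it both} populations are Gaussian. Ba\'{\i}llo and Cuevas (2008) took this route; see also Ba\'{\i}llo et al.\ (2011). For equivalent processes with $C^2$ means and triangular covariances $u(\min(s,t))v(\max(s,t))$, $u,v\in C^2$, they deduced consistency in the supremum norm from the continuity of $d\mu_0/d\mu_1$. On the basis of this result and of numerical comparisons, they proposed $k$-NN as a benchmark for functional data, in the place that Fisher's rule occupies in multivariate analysis.

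Continuity is, however, a special property. The log-likelihood ratio of two equivalent Gaussian measures is in general only a measurable quadratic functional. For singular measures there is no likelihood ratio at all, and this is the case behind the ``near perfect classification'' of Delaigle and Hall (2012); see Berrendero et al.\ (2018).

\subsect{1.2 Aims and organization of the paper}

We ask for which Gaussian populations the $k$-NN rule can be trusted. From now on $\mu_i$ is Gaussian, with mean $m_i$ and covariance $\Gamma_i(f,g)$, $f,g\in\F^*$. We assume that it is non-degenerate, that is, $\Gamma_i(f):=\Gamma_i(f,f)>0$ for $f\neq0$, so that its support is $\F$. Define
\begin{equation}\label{Delta}
\Delta=\sup\sum_{j}\frac{|\Gamma_1(f_j)-\Gamma_0(f_j)|}{\Gamma_1(f_j)+\Gamma_0(f_j)},
\end{equation}
where the supremum is over the finite families of non-zero functionals $f_j\in\F^*$ that are uncorrelated in both populations. This is the trace norm of $\Gamma_1-\Gamma_0$ relative to $\Gamma_1+\Gamma_0$. Our main result (Theorem 2) is that
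\begin{center}
\it the $k$-NN rule is consistent for every continuous norm on $\F$\\ if and only if $\Delta<\infty$.
\end{center}
In particular it is always consistent in Fisher's model $\Gamma_0=\Gamma_1$, whatever the means. The Feldman-H\'ajek condition for equivalence involves the squares of the terms in (\ref{Delta}), and it is neither necessary nor sufficient here.

Our second aim is to explain what goes wrong. The neighbors of a typical observation are less variable than the population they come from. Theorem 1 shows that, for equivalent populations, the only asymptotic effect of this is a shift of the log-likelihood ratio, given by a trace formula. Theorem 3 shows that the shift diverges for two familiar processes in the supremum norm.

Section 2 contains the tools. The main one deals with the dependence of the $k$-NN radius on the observation to be classified. Theorems 1 and 2 are proved in Section 3, and the counterexample is given in Section 4.

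\sect{2. On Gaussian balls with a data-dependent radius}

In this section $\gamma$ is a centered non-degenerate Gaussian measure on $\F$, and $X\sim\gamma$. Its Cameron-Martin space is $(H,\la\cdot,\cdot\ra,|\cdot|)$. The measurable linear functional associated with $h\in H$ is $\hat h$, and $h_f\in H$ is the element associated with $f\in\F^*$. The $h_f$ are dense in $H$, and $w\in\F$ belongs to $H$ if and only if $\sup_f|f(w)|/|h_f|<\infty$.

Gradients, Hessians and Lipschitz constants always refer to $H$. Thus $\varphi$ is $\kappa$-Lipschitz if $|\varphi(x+h)-\varphi(x)|\le\kappa|h|$ for $h\in H$. All functions are Borel. Those defined only on an $H$-invariant set of full measure are extended by zero. We write $E\varphi$ for $E\varphi(X)$, $\xi,\xi_j$ for independent standard normal variables, and $c,C$ for positive constants that may change from line to line. We use three classical facts (Bogachev 1998, Brascamp and Lieb 1976).
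\begin{description}
\item[(G1)] $\Var\varphi\le E|\nabla\varphi|^2$. If $\varphi$ is $\kappa$-Lipschitz, it is integrable and $P\{\varphi-E\varphi\ge y\}\le e^{-y^2/2\kappa^2}$ for $y>0$.
\item[(G2)] Gaussian measures are log-concave.
\item[(G3)] The inequality $\Var\varphi\le E|\nabla\varphi|^2$ remains true when $\gamma$ is conditioned on a closed convex set of positive measure.
\end{description}

\subsect{2.1 The mass of a ball as a function of its center}

Let $B(x,\ep)$ be the closed ball, let $\gamma_{x,\ep}$ be $\gamma$ conditioned on it, and put
$$F_\ep(x)=-\log\gamma(B(x,\ep)).$$
This function is even in $x$, locally bounded and, by (G2), convex in $(x,\ep)$. Hence it is continuous, and it decreases strictly from $\infty$ to $0$ as $\ep$ grows. The same holds for the balls of any non-zero continuous seminorm. In particular, distance ties have probability zero throughout the paper.

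The Cameron-Martin formula gives $F_\ep(x+h)=F_\ep(x)+|h|^2/2-\log\int e^{-\hat h}d\gamma_{x,\ep}$. Therefore
\begin{equation}\label{grad}
\la\nabla F_\ep(x),h\ra=\int\hat h\,d\gamma_{x,\ep},\qquad\nabla^2F_\ep(x)=I-V_\ep(x),
\end{equation}
where $\la V_\ep(x)h,h\ra$ is the variance of $\hat h$ under $\gamma_{x,\ep}$. Since $|f(z)-f(x)|\le\ep\|f\|$ on the ball, (G3) yields
\begin{equation}\label{omega}
\la V_\ep(x)h,h\ra^{1/2}\le\omega_\ep(h):=\inf_{f\in\F^*}\big(\ep\|f\|+|h-h_f|\big).
\end{equation}
Here $\omega_\ep$ is a seminorm, $\omega_\ep(h)\le|h|$, and $\omega_\ep(h)\to0$ as $\ep\to0$ for each $h$.

Let ${\cal S}$ be the class of functions $F\ge0$ with $|\nabla F(x+h)-\nabla F(x)|\le|h|$. For them $0\le F(x-\nabla F(x))\le F(x)-|\nabla F(x)|^2/2$, and so
\begin{equation}\label{S}
|\nabla F|^2\le2F,\qquad\sqrt{2F}\mbox{ is 1-Lipschitz},\qquad\Var F\le2EF<\infty.
\end{equation}
Recall that a continuous convex $F\geq0$ belongs to ${\cal S}$ if and only if
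\begin{equation}\label{second}
F(x+h)+F(x-h)-2F(x)\le|h|^2,
\end{equation}
and that then $h\mapsto\nabla F(x+h)-h/2$ is $\frac12$-Lipschitz. So the difference of two such functions has a 1-Lipschitz gradient. In particular, ${\cal S}$ contains $F_\ep$, its translates, and $F_{\ep'}-F_\ep$ for $\ep'<\ep$.

We define two self-adjoint operators on $H$ by
$$A_\ep=E\nabla^2F_\ep,\qquad\la D_\ep h,h\ra=|h|^2-E\int\hat h^2\,d\gamma_{X,\ep}.$$
The operator $D_\ep$ is the covariance of $X$ minus the covariance of a random $\ep$-neighbor of $X$. We also set $u^h(x)=\int\hat h\,d\gamma_{x,\ep}-\hat h(x)$.

\head{Lemma 1:} {\em We have $0\le D_\ep\le A_\ep$ and $\|A_\ep\|_{HS}^2\le2EF_\ep$. With $h'=(I-A_\ep)h$,
\begin{equation}\label{D}
E(u^h+\hat h')^2\le\la D_\ep h,h\ra\le\omega_\ep(h)^2.
\end{equation}
In particular $D_\ep$ is Hilbert-Schmidt, and $\tr(TD_\ep)\to0$ as $\ep\to0$ for every self-adjoint $T$ of trace class.}

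\head{Proof:} In an orthonormal basis, integration by parts gives $\la A_\ep e_i,e_j\ra=E(\la\nabla F_\ep,e_i\ra\hat e_j)$. Bessel's inequality and (\ref{S}) then bound $\|A_\ep\|_{HS}^2$ by $2EF_\ep$. The function $u^h$ is odd and $\nabla u^h=-V_\ep h$. Hence it has mean zero, and its projection on the first Wiener chaos is $-\hat h'$. From (\ref{grad}),
$$\la D_\ep h,h\ra=\la A_\ep h,h\ra-E\la\nabla F_\ep,h\ra^2=E\la V_\ep h,h\ra-E(u^h)^2.$$
This proves both upper bounds on $D_\ep$. As $V_\ep^2\le V_\ep$, the last expression is at least $E|\nabla u^h|^2-E(u^h)^2=\sum_{l\ge2}(l-1)Eu_l^2$, where $u_l$ is the component of $u^h$ in the $l$-th chaos. This gives the lower bound. The last claim follows by dominated convergence in an eigenbasis of $T$. \fin

\subsect{2.2 From a fixed radius to the $k$-NN radius}

The $k$-NN rule uses balls of prescribed mass (see Chaudhuri and Dasgupta 2014). For $t>0$, let $R_t(x)$ be the radius with
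$$\gamma\big(B(x,R_t(x))\big)=e^{-t}.$$
As Gy\"orfi et al.\ (2026) point out, convergence in probability for a common radius does not by itself control a radius that depends on $x$. We will show that the passage is valid for Lipschitz quantities. The reason is that prescribing the value of $F_\ep(X)$ hardly affects their concentration. The first half of the next proof is a martingale version of the idea behind the second order Poincar\'e inequalities of Chatterjee (2009).

\head{Lemma 2:} {\em Let $F\in{\cal S}$ have variance $\sigma^2$, let $g$ be 1-Lipschitz, and let ${\cal I}$ be an interval of length one. Then, with universal constants,}
$$P\{F\in{\cal I},\ g>Eg+\lambda\}\le\frac{Ce^{-c\lambda^2}}{1+\sigma}\qquad\mbox{\em for }\lambda\ge1.$$

\head{Proof:} We first show that
\begin{equation}\label{anti}
P\{F\in{\cal I}\}\le C/(1+\sigma).
\end{equation}
Let $W$ be an $\F$-valued Brownian motion with $W_1\sim\gamma$ and filtration $({\cal G}_s)$. By the Clark-Ocone formula (Nualart 2006), the martingale $M_s=E(F(W_1)|{\cal G}_s)$ has quadratic variation $\int_0^s|v_r|^2dr$, where $v_s=E(\nabla F(W_1)|{\cal G}_s)$. Put $a_s^2=E|v_s|^2$ and $w_s=\int_s^1a_r^2dr$. Since $v$ is a martingale, $a_s$ is non-decreasing. As $w_0=\sigma^2$, we get $w_s\ge(1-s)\sigma^2$.

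The variable $|v_s|$ is a 1-Lipschitz function of $W_s$. So $E(|v_s|-a_s)^2\le2\Var|v_s|\le2$, and hence $E\big||v_s|^2-a_s^2\big|\le3a_s$. Let $y_0$ be the midpoint of ${\cal I}$ and
$$\Psi(s,y)=(1+w_s)^{-1/2}\exp\Big\{-\frac{(y-y_0)^2}{2(1+w_s)}\Big\}.$$
Then $\partial_s\Psi=-\frac12a_s^2\partial_y^2\Psi$ and $|\partial_y^2\Psi|\le(1+w_s)^{-3/2}$. By It\^o's formula,
$$Ee^{-(F-y_0)^2/2}=E\Psi(1,M_1)\le\frac1\sigma+\frac32\int_0^1\frac{a_s\,ds}{(1+w_s)^{3/2}}\le\frac4\sigma.$$
The last step is the Cauchy-Schwarz inequality, with $\int a_s^2(1+w_s)^{-3/2}ds\le2$ and $\int(1+w_s)^{-3/2}ds\le2/\sigma^2$. This proves (\ref{anti}).

Now let $s_l=1-2^{-l}$ and $S_l=2^{l/2}\Var(F(W_1)|{\cal G}_{s_l})^{1/2}$. Applying (\ref{anti}) to $x\mapsto F(y+2^{-l/2}x)$, which belongs to ${\cal S}$, we get
$$P\{F(W_1)\in{\cal I}\,|\,{\cal G}_{s_l}\}\le C2^{l/2}/(1+S_l).$$
The map $x\mapsto F(y+h+2^{-l/2}x)-F(y+2^{-l/2}x)$ is $2^{-l/2}|h|$-Lipschitz. By (G1), $S_l$ is therefore a 1-Lipschitz function of $W_{s_l}$, and $\Var S_l\le1$. Also $ES_l^2=2^lw_{s_l}\ge\sigma^2$. Chebyshev's inequality gives $E(1+S_l)^{-2}\le C(1+\sigma)^{-2}$.

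Write $g(W_1)-Eg=\sum_{l\ge1}d_l$ with $d_l=E(g(W_1)|{\cal G}_{s_l})-E(g(W_1)|{\cal G}_{s_{l-1}})$. If this sum exceeds $\lambda$, then $d_l>\lambda2^{-l/4}/6$ for some $l$. That event belongs to ${\cal G}_{s_l}$ and, by (G1) applied conditionally on ${\cal G}_{s_{l-1}}$, has probability at most $\exp(-2^{l/2}\lambda^2/72)$. Conditioning on ${\cal G}_{s_l}$ and using the Cauchy-Schwarz inequality, we bound the probability in the statement by
$$\frac C{1+\sigma}\sum_{l\ge1}2^{l/2}\exp(-2^{l/2}\lambda^2/144)\le\frac{Ce^{-c\lambda^2}}{1+\sigma}.\eqno\Box$$

The function $\ep\mapsto EF_\ep$ decreases continuously from $\infty$ to $0$. For $j\ge1$ define $\ep_j$ by $EF_{\ep_j}=j$, and put $F^j=F_{\ep_j}$, $F^0=0$, $\ep_0=\infty$. Let
$$J=J_t=\max\{j:F^j(X)\le t\}.$$
Then $\ep_{J+1}<R_t(X)\le\ep_J$, and $J\to\infty$ as $t\to\infty$.

\head{Proposition 1:} {\em The following statements hold as $t\to\infty$.
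\begin{enumerate}[{\bf a)}]
\item $F^{J+1}(X)-F^J(X)=O_P(1)$. Hence $\gamma(B(X,\ep_J))=O_P(e^{-t})$.
\item Let $\kappa_j>0$, and let $\rho_j\ge0$ be $\kappa_j$-Lipschitz with $E\rho_j^2\le\kappa_j^2$. Then $\rho_J(X)/\kappa_J=O_P(1)$.
\item If moreover $\varphi_j$ has mean $\bar\varphi_j$ and $|\nabla\varphi_j|\le\rho_j$, then $(\varphi_J(X)-\bar\varphi_J)/\kappa_J=O_P(1)$.
\end{enumerate}}

\head{Proof:} We may take $\kappa_j=1$. Let $\sigma_j^2=\Var F^j$. By (\ref{S}), applied to the difference of $F^j$ and $F^i$, we have $|\sigma_j-\sigma_i|\le\sqrt{2|j-i|}$. Fix $K\ge1$ and put $i=\lfloor t\rfloor$, $\sigma=1+\sigma_i$, $N=\lceil K\sigma\rceil$.

If $|J-i|>N$, then $F^{i+N+1}$ or $F^{i-N}$ differs from its mean by more than $N$. Chebyshev's inequality gives $P\{|J-i|>N\}\le C/K$. Moreover,
\begin{equation}\label{window}
\sum_{|j-i|\le N}\frac1{1+\sigma_j}\le80K^2.
\end{equation}
Indeed, there are at most $5K\sigma$ terms. This suffices if $\sigma<16K$, and otherwise each term is at most $2/\sigma$.

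The function $g_j=\max\{\rho_j,\sqrt{2(F^{j+1}-F^j)}\}$ is 1-Lipschitz and $Eg_j\le2$. On the event $\{J=j,\ l<g_j\le l+1\}$ we have $t-(l+1)^2/2\le F^j\le t$. By Lemma 2, for integers $L\ge3$,
$$P\{J=j,\ g_j>L\}\le\frac C{1+\sigma_j}\sum_{l\ge L}(l+1)^2e^{-c(l-2)^2}.$$
Sum over $|j-i|\le N$ using (\ref{window}), and choose first $K$ and then $L$ large. This shows that $g_J(X)=O_P(1)$, which gives (a) and (b).

For (c), note that $\Var\varphi_j\le1$. So there is a compact set of measure at least $1/2$ on which $|\varphi_j-\bar\varphi_j|\le2$. Let $d_j$ be the $H$-distance to this set. It is finite almost surely, by the zero-one law, and 1-Lipschitz with median zero. Thus $Ed_j^2\le C$, and (b) gives $d_J(X)=O_P(1)$. Integrating the gradient along a segment, $|\varphi_j-\bar\varphi_j|\le2+d_j(\rho_j+d_j)$, and (c) follows. \fin

The link between masses of balls and the classifier is elementary. It holds for any seminorm. We write $p_0=p$ and $p_1=1-p$.

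\head{Lemma 3:} {\em Let $\delta>0$. If for some $r$
$$p_i\,\mu_i(B(x,r))\ge e^{\delta}\frac k{2n}\quad\mbox{and}\quad p_{1-i}\,\mu_{1-i}(B(x,r))\le e^{-\delta}\frac k{2n},$$
then $P\{g_n(x)\ne i\}\le C_\delta/k$.}

\head{Proof:} By Chebyshev's inequality, except with probability $C_\delta/k$, the ball contains more than $k/2$ observations of class $i$ and fewer than $k/2$ of the other class. The set of $k$ nearest neighbors either contains all the observations in the ball or is contained in the ball. In both cases class $i$ has a strict majority. \fin

\sect{3. On the consistency of $k$-NN for Gaussian populations}

\subsect{3.1 Equivalent populations}

Suppose that $\mu_0$ and $\mu_1$ are equivalent. After a translation $m_0=0$, and we use the notation of Section 2 with $\gamma=\mu_0$. By the Feldman-H\'ajek theorem (Bogachev 1998, Ch.\ 6), equivalence means that $m_1\in H$ and
$$\Gamma_1(f,g)=\la(I+T)h_f,h_g\ra,$$
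with $T$ self-adjoint and Hilbert-Schmidt and $I+T$ invertible. Put
$$Q=\log\frac{d\mu_1}{d\mu_0},\qquad\beta(\ep)=-\frac12\tr(TD_\ep).$$
The first part of the next theorem identifies what small balls estimate. The second translates this into the behavior of the classifier.

\head{Theorem 1:} {\em Let $\mu_0$ and $\mu_1$ be equivalent.
\begin{enumerate}[{\bf a)}]
\item For $X\sim\mu_0$,
$$\log\frac{\mu_1(B(X,R))}{\mu_0(B(X,R))}=Q(X)+\beta(R)+o_P(1),$$
both for non-random $R\to0$ and for $R=R_t(X)$ with $t\to\infty$.
\item Suppose that $\beta(\ep)\to\beta_0\in[-\infty,\infty]$ as $\ep\to0$, and let $\lambda=Q+\beta_0+\log(p_1/p_0)$. If $k\to\infty$ and $k/n\to0$, then
$$P\big\{g_n(X)\ne{\mathbbm 1}_{\{\lambda(X)>0\}},\ \lambda(X)\ne0\big\}\to0.$$
In particular, if $T$ is of trace class, then $\beta_0=0$ and the rule is consistent.
\end{enumerate}}

\head{Proof:} {\bf a)} Let $S=(I+T)^{-1}-I$, with orthonormal eigenbasis $(e_j)$ and eigenvalues $s_j$, and let $b=(I+S)m_1$. Then
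$$Q=\mbox{const}+\hat b-\frac12\sum_js_j(\hat e_j^2-1),\qquad\nabla Q(x)=b-Sx,$$
where $Sx=\sum_js_j\hat e_j(x)e_j\in H$. For $\tau\in[0,1]$, the probability proportional to $e^{\tau Q}\gamma$ is Gaussian. Its covariance $(I+\tau S)^{-1}$ and its mean $\bar m_\tau\in H$ are bounded uniformly in $\tau$. Let $P_\tau$, $E_\tau$, $\Var_\tau$ refer to a variable $Z$ with this law conditioned on $B(x,\ep)$. By (G3), and as in (\ref{omega}),
\begin{equation}\label{BL}
\Var_\tau\varphi\le CE_\tau|\nabla\varphi|^2,\qquad\Var_\tau\hat h\le C\omega_\ep(h)^2.
\end{equation}

{\it Step 1: $Q$ is almost constant on a typical ball.} Put $u_\tau^h(x)=E_\tau\hat h-\hat h(x)$. By the Cameron-Martin formula, its derivative in a direction $e\in H$ is $-\Cov_\tau(\hat h,\hat e')$, with $e'=(I+\tau S)e$. So $u_\tau^h$ is $C\omega_\ep(h)$-Lipschitz. It is odd about $\bar m_\tau$, so $Eu_\tau^h(X+\bar m_\tau)=0$, and therefore $E(u_\tau^h)^2\le C\omega_\ep(h)^2$. Define
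$$\theta_\ep^2=\sum_js_j^2\omega_\ep(e_j)^2,\qquad U_\tau(x)=|E_\tau S(Z-x)|=\Big(\sum_js_j^2u_\tau^{e_j}(x)^2\Big)^{1/2}.$$
Then $\theta_\ep\to0$ by dominated convergence. The Lipschitz constant and the $L^2(\gamma)$ norm of $U_\tau$ are at most $C\theta_\ep$, and $E_\tau|S(Z-x)|^2\le U_\tau(x)^2+C\theta_\ep^2$. The function $\omega_\ep(\nabla Q(x))$ is $\theta_\ep$-Lipschitz, and it tends to zero in $L^2(\gamma)$ by dominated convergence. Hence both the Lipschitz constant and the $L^2(\gamma)$ norm of
$$\rho_\ep=\omega_\ep(\nabla Q)+\theta_\ep+U_1+\Big(\int_0^1U_\tau^2\,d\tau\Big)^{1/2}$$
tend to zero. For fixed $x$, split $Q(z)$ into the linear functional associated with $\nabla Q(x)$ and a remainder, whose gradient is $-S(z-x)$. Applying (\ref{BL}) to the two parts gives
$$\int_0^1\Var_\tau Q\,d\tau\le C\rho_\ep(x)^2.$$
Now $\frac d{d\tau}E_\tau\varphi=\Cov_\tau(\varphi,Q)$ and $\frac{d^2}{d\tau^2}\log E_0e^{\tau Q}=\Var_\tau Q$. It follows that, for Borel sets $G$ and $h\in H$,
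\begin{equation}\label{three}
\begin{gathered}
|P_1(G)-P_0(G)|\le C\rho_\ep,\qquad|E_1\hat h-E_0\hat h|\le C\rho_\ep|h|,\\
0\le\log E_0e^Q-E_0Q\le C\rho_\ep^2.
\end{gathered}
\end{equation}

{\it Step 2: non-random radii.} Let
$$\Lambda_\ep(x)=\log\frac{\mu_1(B(x,\ep))}{\mu_0(B(x,\ep))}-Q(x)=\log E_0e^Q-Q(x).$$
By the Cameron-Martin formula, $\la\nabla\Lambda_\ep(x),h\ra=E_0\hat h-E_1\hat h-\la E_1S(Z-x),h\ra$. So $|\nabla\Lambda_\ep|\le C\rho_\ep$ and $\Var\Lambda_\ep\to0$. By (\ref{three}) and $Eu_0^b=0$,
$$E\Lambda_\ep=E(E_0Q-Q)+o(1)=\frac12\sum_js_j\la D_\ep e_j,e_j\ra+o(1).$$
Termwise integration is allowed because $E_0\hat e_j^2-1=\la\nabla F_\ep,e_j\ra^2-\la\nabla^2F_\ep e_j,e_j\ra$, where both terms are non-negative, $E|\nabla F_\ep|^2<\infty$, and $S$ and $A_\ep$ are Hilbert-Schmidt. The operator $S+T=S^2(I+S)^{-1}$ is of trace class. So Lemma 1 gives $E\Lambda_\ep=\beta(\ep)+o(1)$, which proves the claim for non-random radii.

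{\it Step 3: the radius $R_t(X)$.} Proposition 1 gives $\rho_{\ep_J}(X)\to0$ and $\Lambda_{\ep_J}(X)-\beta(\ep_J)\to0$ in probability. Let $\ep_{j+1}\le r\le\ep_j$. Then $\exp(\Lambda_r-\Lambda_{\ep_j})=P_1(B(x,r))/P_0(B(x,r))$, where we condition on $B(x,\ep_j)$. By (\ref{three}),
$$\big|\exp(\Lambda_r-\Lambda_{\ep_j})-1\big|\le C\rho_{\ep_j}\exp(F^{j+1}-F^j).$$
For non-random $j\to\infty$ the right-hand side tends to zero in probability. With Step 2, this shows that $\beta(r)-\beta(\ep_j)\to0$ uniformly in $r\in[\ep_{j+1},\ep_j]$. For $j=J$ the right-hand side also tends to zero in probability, by Proposition 1(a). Taking $r=R_t(X)$ completes the proof of (a).

{\bf b)} Let $t_n=\log(2pn/k)$ and $\delta>0$. The ball of radius $R_{t_n+\delta}(X)$ has $p_0\mu_0$-mass $e^{-\delta}k/2n$. On $\{\lambda(X)>3\delta\}$, by (a), its $p_1\mu_1$-mass is at least $e^\delta k/2n$ outside an event of vanishing probability. This holds under both populations, since they are equivalent. By Lemma 3, $P\{g_n(X)=0,\ \lambda(X)>3\delta\}\to0$. The radius $R_{t_n-\delta}(X)$ deals with $\{\lambda(X)<-3\delta\}$ in the same way. Now let $\delta\to0$.

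If $T$ is of trace class, then $\beta_0=0$ by Lemma 1. In that case ${\mathbbm 1}_{\{\lambda>0\}}$ is the Bayes rule, and both decisions are optimal on $\{\lambda=0\}$. \fin

\subsect{3.2 The general criterion}

Singular populations require shifts that leave the Cameron-Martin space. Convexity and symmetry will replace the Cameron-Martin formula.

\head{Lemma 4:} {\em In the setting of Section 2, let $R=R_t(X)$ and $t\to\infty$.
\begin{enumerate}[{\bf a)}]
\item If $w\in\F\setminus H$, then $e^t\gamma(B(X-w,R))\to0$ in probability.
\item If ${\cal W}\subset\F$ is a finite-dimensional subspace, then $\sup_{w\in{\cal W}}e^t\gamma(B(X-w,R))=O_P(1)$.
\end{enumerate}}

\head{Proof:} Let $F\in{\cal S}$ be even, convex and continuous. For $w\in\F$ put $G_w(x)=F(x-w)-F(x)$. For $h\in H$,
\begin{align*}
2F(x)+2\la\nabla F(x),h\ra&\le2F(x+h)\le F(x+w)+F(x-w+2h)\\
&\le F(x+w)+F(x-w)+2\la\nabla F(x-w),h\ra+2|h|^2.
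\end{align*}
The choice $h=-\nabla G_w(x)/2$ gives $|\nabla G_w|^2\le2(G_w+G_{-w})$. As $F$ is even, $EG_{-w}=EG_w$, and so
\begin{equation}\label{shift}
\Var G_w\le E|\nabla G_w|^2\le4EG_w.
\end{equation}

{\bf a)} Let $\varphi_j$ be the function $G_w$ for $F=F^j$, and let $\bar\varphi_j$ be its mean. By (\ref{grad}), $|\la\nabla\varphi_j,h_f\ra+f(w)|\le2\ep_j\|f\|$ for all $f\in\F^*$. Since $w\notin H$, this implies $\inf_x|\nabla\varphi_j(x)|\to\infty$. Then $\bar\varphi_j\to\infty$ by (\ref{shift}). Apply Proposition 1(c) with the 1-Lipschitz functions $\rho_j=|\nabla\varphi_j|$ and with $\kappa_j=1+2\bar\varphi_j^{1/2}$. It shows that $\varphi_J(X)\to\infty$ in probability. Finally,
$$\gamma(B(X-w,R))\le e^{-\varphi_J(X)}\gamma(B(X,\ep_J))=o_P(e^{-t}).$$

{\bf b)} The function $\tilde F(x)=\inf_{s\in{\mathbb R}}F(x-sw)$ is again non-negative, even, convex and continuous, and it inherits (\ref{second}). So $\tilde F$ and $F-\tilde F$ belong to ${\cal S}$. We claim that $E(F-\tilde F)\le C$, with $C$ universal.

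The function $s\mapsto EG_{sw}$ is finite, even and convex, and it vanishes at zero. If it vanishes identically, (\ref{shift}) gives $F=\tilde F$ almost surely. Otherwise it equals 16 at some $s_0$. By (\ref{shift}) and Chebyshev's inequality, both $G_{s_0w}$ and $G_{-s_0w}$ lie in $(0,32)$ with probability at least $1/2$. On this event the convex function $s\mapsto G_{sw}$, which vanishes at zero, is everywhere at least $-32$. So the 1-Lipschitz function $\sqrt{2(F-\tilde F)}$ has a median at most 8, and the claim follows.

Iterating over a basis of ${\cal W}$, we see that $\psi_j=F^j-\inf_{w\in{\cal W}}F^j(\cdot-w)$ belongs to ${\cal S}$ and has mean at most $C\dim{\cal W}$. Proposition 1(b), applied to $\sqrt{2\psi_j}$, gives $\psi_J(X)=O_P(1)$. The supremum in the statement is at most $e^{\psi_J(X)}e^t\gamma(B(X,\ep_J))=O_P(1)$. \fin

We can now prove the main result. Its first part gives the sufficiency of the trace condition and its second part the necessity.

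\head{Theorem 2:} {\em Let $\mu_0,\mu_1$ be non-degenerate Gaussian measures on a separable Banach space $\F$, with arbitrary means, and let $p\in(0,1)$.
\begin{enumerate}[{\bf a)}]
\item If $\Delta<\infty$, the $k$-NN classifier is consistent for every continuous norm on $\F$.
\item If $\Delta=\infty$, there are a continuous norm on $\F$ and a sequence $k_n\to\infty$, with $k_n/n\to0$, such that
$$\limsup_{n\to\infty}P\{g_n(X)\ne Y\}\ge\min(p,1-p)>L^*.$$
\end{enumerate}}

\head{Proof:} Let $H_+$ be the Cameron-Martin space of the centered Gaussian measure with covariance $\Gamma_0+\Gamma_1$. On it, $\Gamma_1$ and $\Gamma_0$ are represented by operators $\Pi$ and $I-\Pi$, with $0\le\Pi\le I$. After normalization, a family as in (\ref{Delta}) is an orthonormal system of $H_+$ that diagonalizes the compression of $2\Pi-I$ to its span. The sum in (\ref{Delta}) is the trace norm of this compression. Every finite-dimensional subspace of $\F^*$ has such a basis, and $\F^*$ is dense in $H_+$. Hence $\Delta$ is the trace norm of $2\Pi-I$.

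\medskip
{\bf a)} Completing $\F$ in another continuous norm preserves non-degeneracy and does not increase $\Delta$. So it suffices to treat the given norm. Take $m_0=0$. Let $(e_j)$ be an orthonormal eigenbasis of $\Pi$, with eigenvalues $\pi_j$. Then $\sum|2\pi_j-1|<\infty$, and $\mu_0$ and $\mu_1$ are the laws of
$$\sum_j\sqrt{1-\pi_j}\,\xi_je_j\qquad\mbox{and}\qquad m_1+\sum_j\sqrt{\pi_j}\,\xi_je_j.$$
If they are equivalent, $T$ has the summable eigenvalues $(2\pi_j-1)/(1-\pi_j)$, and Theorem 1(b) applies.

Suppose that they are not equivalent, and let $R_t^0(x)$ be the radius of the ball with $\mu_0$-mass $e^{-t}$. We will show that
\begin{equation}\label{goal}
e^t\mu_1\big(B(x,R_t^0(x))\big)\to0\quad\mbox{in $\mu_0$-probability}.
\end{equation}
By Lemma 3, with $t=\log(pn/k)$, this gives $P\{g_n(X)=1|Y=0\}\to0$. The hypothesis is symmetric in the two populations, so the error tends to zero, as required.

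The sets $N_0=\{j:\pi_j=0\}$ and $N_1=\{j:\pi_j=1\}$ are finite. Let $\gamma$ be the law of
$$\sum_{0<\pi_j<1}\sqrt{\pi_j}\,\xi_je_j+\sum_{j\in N_0}\xi_je_j.$$
It is equivalent to $\mu_0$, and the operator $T$ of this pair is of trace class. Its Cameron-Martin space $H$ is, as a set, the closed span in $H_+$ of the $e_j$ with $j\notin N_1$. Take $X\sim\gamma$ and $R=R_t(X)$ as in Section 2. With new independent standard normal variables $\xi_j'$, put
$$\zeta_0=\sum_{j\in N_0}\xi_j'e_j,\qquad\zeta_1=m_1+\sum_{j\in N_1}\xi_j'e_j.$$
If $Z\sim\mu_1$ is independent of these, then $Z+\zeta_0$ and $X+\zeta_1$ have the same Gaussian law $\nu$. Since $\mu_0$ and $\mu_1$ are not equivalent, we have $N_0\ne\emptyset$, or $N_1\neq\emptyset$, or $m_1\notin H$. In the last two cases $P\{\zeta_1\in H\}=0$. Write
\begin{equation}\label{product}
e^t\mu_1(B(X-\zeta_0,R))=e^t\nu(B(X,R))\cdot\frac{\mu_1(B(X-\zeta_0,R))}{\nu(B(X,R))}.
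\end{equation}

The first factor is the average over $\zeta_1$ of $e^t\gamma(B(X-\zeta_1,R))$. It is $O_P(1)$ by Lemma 4(b). If $P\{\zeta_1\in H\}=0$, it is $o_P(1)$, by both parts of Lemma 4 and bounded convergence.

Call the second factor $\chi$. For fixed $X=x$, it is the density, with respect to the law of $\zeta_0$, of the conditional law of $\zeta_0$ given $Z+\zeta_0\in B(x,R)$. So it has mean one and is $O_P(1)$. Suppose that $j\in N_0$. Then $\xi_j'$ is a measurable linear functional of $Z+\zeta_0-m_1$. By (\ref{omega}), applied to the centered version of $\nu$, its conditional variance is at most a quantity $\omega_R^2$ that tends to zero with $R$. Thus the conditional law gives mass at least $1-\omega_R^2/\delta^2$ to a slab of half-width $\delta$ in the coordinate $\xi_j'$, and this slab has unconditional probability at most $\delta$. Hence $E(\min(\chi,1)|X)\le\delta+\omega_R^2/\delta^2$ for every $\delta>0$. So $\chi=o_P(1)$ when $N_0\ne\emptyset$.

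In every case, then, (\ref{product}) tends to zero in probability. For each $h\in H$, apply Theorem 1(a) to $\gamma$ and the translate of $\mu_0$ by $h$. Here $\beta(\ep)\to0$, so $e^t\mu_0(B(X-h,R))$ has a positive limit in probability. Since $\zeta_0\in H$, for each $\eta>0$ there is $M$ such that
$$P\{R^0_{t+M}(X-\zeta_0)\le R\}\ge1-\eta\quad\mbox{for all large }t.$$
It follows that the convergence in (\ref{goal}) holds in probability for the law of $X-\zeta_0$. That law is equivalent to $\gamma$, and hence to $\mu_0$. This proves (\ref{goal}).

\medskip
{\bf b)} We first check that $L^*<\min(p,1-p)$. Otherwise, say, $p_1\mu_1\le p_0\mu_0$. Take a family as in (\ref{Delta}) and compare its two normal densities. Their tails give $\Gamma_1(f_j)\le\Gamma_0(f_j)$, and their maxima give $\prod_j\Gamma_0(f_j)/\Gamma_1(f_j)\le(p_0/p_1)^2$. Then $\Delta\le2\log(p_0/p_1)$, a contradiction.

Say that a seminorm has {\it finite rank} if it has the form $q(x)=\tilde q({\bf l}(x))$, where ${\bf l}:\F\to{\mathbb R}^d$, $d\ge1$, is continuous, linear and onto, and $\tilde q$ is a norm.

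\smallskip
{\it Claim. Given $q$ of finite rank and $\eta>0$, there are $q'$ of finite rank with $q\le q'\le q+\eta\|\cdot\|$, integers $k>1/\eta$ and $n>k/\eta$, and a label $i$, such that the $k$-NN rule based on $q'$ satisfies $P\{g_n(X)=i\}>1-\eta$.}
\smallskip

Consider the $f\in\F^*$ that vanish at $m_1-m_0$ and are uncorrelated with ${\bf l}$ in both populations. They form a subspace of codimension at most $2d+1$. Intersecting with this subspace lowers the trace norm of a compression of $2\Pi-I$ by at most $2(2d+1)$. So the subspace contains a sequence of families for which the sums in (\ref{Delta}) diverge. After discarding functionals, passing to a subsequence, rescaling and, if necessary, exchanging the labels, we have families $f_1,\dots,f_b$ with
$$\Gamma_1(f_j)=1,\qquad\Gamma_0(f_j)=1-s_j,\qquad0<s_j<1,\qquad\sum_js_j\to\infty.$$
Limits below are taken along this sequence of families. In both populations the vector $y(x)=(f_j(x-m_0))_{j\le b}$ has independent centered coordinates and is independent of ${\bf l}(x)$.

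Given a norm ${\cal N}$ on ${\mathbb R}^b$, let $\Phi_i(x,r)=\mu_i\{z:{\cal N}(y(z)-y(x))\le r\}$. Let $\phi_i(x)>0$ be the $\mu_i$-density of ${\bf l}$ at ${\bf l}(x)$, multiplied by $p_i$ and by the volume of the unit ball of $\tilde q$. We will find a family, a norm ${\cal N}$ and a number $\alpha>0$ such that, with probability above $1-\eta/2$ in each population, some $r>0$ satisfies
\begin{equation}\label{block}
\phi_0(X)r^d\Phi_0(X,r)>2\alpha,\qquad\phi_1(X)r^d\Phi_1(X,r)<\alpha/2.
\end{equation}
This is enough. Indeed, let $q'=\max\{q,\,w\,{\cal N}(f_1,\dots,f_b)\}$. By independence, the $p_i\mu_i$-mass of the $q'$-ball with center $x$ and radius $wr$ is asymptotic to $w^d\phi_i(x)r^d\Phi_i(x,r)$ as $w\to0$. Fix a large $k$, define $w$ by $\alpha w^d=k/2n$, and let $n\to\infty$. Lemma 3 and Fatou's lemma give the Claim. To obtain (\ref{block}), we pass to a subsequence and distinguish two cases.

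{\it Case 1: $M^2:=\sum s_j^2\to\infty$.} Here we use the concentration of distances in high dimension, as in Hall et al.\ (2005). Take ${\cal N}(y)^2=\sum s_jy_j^2$ and $a=2\sum s_j(1-s_j)$. For independent $X\sim\mu_i$ and $Z\sim\mu_l$, the variable ${\cal N}(y(Z)-y(X))^2$ has mean $a+(i+l)M^2$ and variance at most $8M^2$. Put $r_i^2=a+(i+\frac12)M^2$. Then $\Phi_0(X,r_i)\to1$ and $\Phi_1(X,r_i)\to0$ in $\mu_i$-probability. Since $r_0\le r_1\le\sqrt3\,r_0$, we get (\ref{block}) by taking for $\alpha$ a sufficiently small fixed multiple of $r_0^d$.

{\it Case 2: $\sum s_j^2$ is bounded.} Discard the boundedly many $j$ with $s_j>1/2$, and take ${\cal N}(y)=\max|y_j|$. With $\psi(y,v,r)=-\log P\{|\sqrt v\,\xi-y|\le r\}$,
\begin{equation}\label{sum}
\log\frac{\Phi_0(X,r)}{\Phi_1(X,r)}=\sum_j\big[\psi(y_j(X),1,r)-\psi(y_j(X),1-s_j,r)\big].
\end{equation}
We have $e^{-\psi}=r(2\pi v)^{-1/2}\int_{-1}^1e^{-(y+ru)^2/2v}du$. So $\psi$ and each of its derivatives grow at most polynomially in $y$, uniformly for $v\in[\frac12,1]$ and $r\in[1,3]$. By the heat equation, $\partial_v\psi=\frac12\{\partial_y^2\psi-(\partial_y\psi)^2\}$. Thus $2E\partial_v\psi(\xi,1,r)$ is the number $D_r$ of Lemma 1 for the standard normal law on the line. It is positive by (\ref{D}), because there $u^h$ is bounded and $h'\ne0$. By continuity it is bounded away from zero for $r\in[1,3]$.

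Consequently, in either population, the $j$-th term of (\ref{sum}) has mean at least $cs_j-Cs_j^2$, and the term and its derivative in $r$ have variance at most $Cs_j^2$. The centered sum is bounded on $[1,3]$ by its modulus at $r=1$ plus the integral of the modulus of its derivative. Hence
$$\inf_{1\le r\le3}\log\frac{\Phi_0(X,r)}{\Phi_1(X,r)}\ge c\sum_js_j-O_P(1)\to\infty.$$
Next, $b\to\infty$ and $b^{-1}\sum s_j\to0$. So $-b^{-1}\log\Phi_0(X,r)$ tends in probability to $\bar\psi(r)=E\psi(\xi,1,r)$, which is strictly decreasing. Take $\alpha=e^{-b\bar\psi(2)}$. With probability tending to one, the continuous function $\phi_0(X)r^d\Phi_0(X,r)$ takes the value $3\alpha$ at some $r\in(1,3)$, and (\ref{block}) holds at this $r$. The Claim is proved.

To build the norm, take unit functionals $l_1,l_2,\dots$ that separate the points of $\F$, and start with $q_1=|l_1|$ and $\eta_1=1/4$. Given $q_j$ and $\eta_j$, the Claim provides $q_j'$, $k_j$ and $n_j$. There are no ties, so for some $\delta_j>0$ the following holds with probability above $1-\eta_j$: every seminorm within $\delta_j\|\cdot\|$ of $q_j'$ orders the $n_j$ observations around $X$ as $q_j'$ does. Put
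$$\eta_{j+1}=\tfrac14\min(\eta_j,\delta_j,1/n_j),\qquad q_{j+1}=q_j'+\eta_{j+1}|l_{j+1}|.$$
The $q_j$ increase to a continuous norm, which is within $\delta_j\|\cdot\|$ of $q_j'$ for every $j$. For this norm, the rule with $n_j$ observations and $k_j$ neighbors gives one fixed label with probability above $1-2\eta_j$. Its error is therefore at least $\min(p,1-p)-2\eta_j$. For the remaining sample sizes use $\lceil\sqrt n\,\rceil$ neighbors. \fin

\head{Remark 1 (Application to Fisher's model).} If $\Gamma_0=\Gamma_1$, then $\Delta=0$. When $m_1-m_0$ lies outside the Cameron-Martin space, the $k$-NN error tends to zero. So the rule achieves near perfect classification in every continuous norm, with no projection and no covariance estimate. Consistency persists if the two covariances differ by a form of finite rank, as happens when independent Gaussian random effects are added along finitely many arbitrary curves.

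\head{Remark 2 (On triangular covariance functions).} In Ba\'{\i}llo and Cuevas (2008, Th.\ 2), $Q$ is a continuous quadratic polynomial. By a theorem of Goodman (Kuo 1975, Ch.\ I), a continuous quadratic form restricts to a trace class operator on $H$. So their consistency result is a case of Theorem 2(a), applied on the common support.

\head{Remark 3 (On repairing the moving window rule).} For equivalent populations the bias in Theorem 1 can be removed even when $\Delta=\infty$. Let $n_i(x)$ be the number of observations of class $i$ in $B(x,r_n)$. Let $r_n\to0$ so slowly that $n\mu_i(B(X,r_n))\to\infty$ in probability for $i=0,1$. By Theorem 1(a), $e^{-\beta(r_n)}n_1(X)/n_0(X)$ tends in probability to the posterior odds $(p_1/p_0)e^{Q(X)}$. Thus the rule ${\mathbbm 1}_{\{n_1>a\,n_0\}}$ is consistent for $a=e^{\beta(r_n)}$. These rules are nested in $a$. By the Glivenko-Cantelli theorem, consistency is kept if $a$ minimizes the error on an independent validation sample of growing size.

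\sect{4. A counterexample with the supremum norm}

The norm in Theorem 2(b) is built from the populations, and that theorem does not say what happens for a norm given in advance. We now show that the failure occurs in the most common setting. Let $\F=\{x\in C[0,1]:x(0)=0\}$, with the supremum norm. Let $\mu_0$ be the law of a Brownian motion $W$. Let $\mu_1$ be the law of $W+aB^\alpha$, where $a\ne0$ and $B^\alpha$ is an independent fractional Brownian motion of index $\alpha\in(3/4,1)$. These two laws are equivalent (Cheridito 2001).

\head{Theorem 3:} {\em For these populations, $\beta(\ep)\le-c\,\ep^{-4(1-\alpha)}$ for $0<\ep\le1$. Consequently, for every $p\in(0,1)$ and every sequence with $k\to\infty$ and $k/n\to0$,}
$$P\{g_n(X)=0\}\to1\qquad\mbox{\em and}\qquad P\{g_n(X)\ne Y\}\to1-p>L^*.$$

\head{Proof:} Identify $H$ with $L^2[0,1]$ by differentiation. Then $T$ is the positive integral operator with kernel $a^2\alpha(2\alpha-1)|u-v|^{2\alpha-2}$, which is square integrable because $\alpha>3/4$. Let $h_{s,\ell}$ be the indicator of $[s,s+\ell]\cap[0,1]$. We have
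$$|u-v|^{2\alpha-2}=c\int_0^\infty(\ell-|u-v|)_+\,\ell^{2\alpha-4}d\ell,\qquad(\ell-|u-v|)_+=\int_{\mathbb R}h_{s,\ell}(u)h_{s,\ell}(v)\,ds.$$
Since $D_\ep\ge0$, Tonelli's theorem in an eigenbasis of $D_\ep$ gives
\begin{equation}\label{trace}
\tr(TD_\ep)=c\int_0^\infty\ell^{2\alpha-4}\int_{\mathbb R}\la D_\ep h_{s,\ell},h_{s,\ell}\ra\,ds\,d\ell.
\end{equation}

We need a bound on $EF_\ep$. It is known (see Dereich and Lifshits 2005), and we include the short argument. The classical small ball estimate for Brownian motion gives $z:=F_{\ep/2}(0)\le C\ep^{-2}$. On $B(0,\ep/2)$, which has probability $e^{-z}$, we have $F_\ep\le z$. By (G1) and (\ref{S}), $E\sqrt{2F_\ep}\le2\sqrt{2z}$ and $2EF_\ep\le8z+1$. Lemma 1 now gives $\|A_\ep\|_{HS}^2\le K\ep^{-2}$ for some constant $K\ge1$.

The operator with kernel $(\ell-|u-v|)_+$ has norm at most $\ell^2$. Hence
$$\int_{\mathbb R}|A_\ep h_{s,\ell}|^2ds\le K\ell^2\ep^{-2}.$$
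Let $\ep^2/(32K)\le\ell\le\ep^2/(16K)$. By Markov's inequality, $|A_\ep h_{s,\ell}|^2\le\ell/4$ for all $s$ in a subset of $[0,1-\ell]$ of measure at least $1/2$. For such $s$, put $h=h_{s,\ell}$ and $h'=(I-A_\ep)h$. Then $\hat h'$ is normal with standard deviation $|h'|\ge\sqrt\ell/2\ge c\ep$. On the other hand, $\hat h(x)=x(s+\ell)-x(s)$, so $|u^h|\le2\ep$. By (\ref{D}),
$$\la D_\ep h,h\ra\ge E\big(|h'|\,|\xi|-2\ep\big)_+^2\ge c\ep^2.$$
Inserting this in (\ref{trace}), we get $\tr(TD_\ep)\ge c\,\ep^2\ep^{2(2\alpha-3)}=c\,\ep^{-4(1-\alpha)}$.

Theorem 1(b) now applies with $\beta_0=-\infty$ and gives the two limits. By Lemma 1, $T$ is not of trace class. So $\Delta=\infty$, and $L^*<1-p$ by Theorem 2(b). \fin

\head{Remark 4 (On the size of the failure).} The Bayes error tends to zero as $a\to\infty$, since the value $X(1)$ alone then separates the populations. The limiting $k$-NN error remains $1-p$. It is close to one when Brownian curves are rare, although the constant rule that always chooses the other class has error $p$.

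\bigskip
\begin{center}\sc References\end{center}
\begin{list}{}{\leftmargin .5cm\itemindent -.5cm\itemsep 0pt}

\item Ba\'{\i}llo, A. and Cuevas, A. (2008). Supervised functional classification: A theoretical remark and some comparisons. arXiv:0806.2831.

\item Ba\'{\i}llo, A., Cuevas, A. and Cuesta-Albertos, J.A. (2011). Supervised classification for a family of Gaussian functional models. Scandinavian Journal of Statistics 38, 480--498.

\item Berrendero, J.R., Cuevas, A. and Torrecilla, J.L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. Journal of the American Statistical Association 113, 1210--1218.

\item Bogachev, V.I. (1998). Gaussian Measures. American Mathematical Society.

\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366--389.

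\item C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. ESAIM: Probability and Statistics 10, 340--355.

\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probability Theory and Related Fields 143, 1--40.

\item Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. Advances in Neural Information Processing Systems 27.

\item Cheridito, P. (2001). Mixed fractional Brownian motion. Bernoulli 7, 913--934.

\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. Journal of the Royal Statistical Society, Ser. B 74, 267--286.

\item Dereich, S. and Lifshits, M.A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. The Annals of Probability 33, 1397--1421.

\item Gy\"orfi, L., Pestov, V.G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

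\item Hall, P., Marron, J.S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. Journal of the Royal Statistical Society, Ser. B 67, 427--444.

\item Kuo, H.H. (1975). Gaussian Measures in Banach Spaces. Lecture Notes in Mathematics 463. Springer.

\item Nualart, D. (2006). The Malliavin Calculus and Related Topics. Second edition. Springer.

\item Preiss, D. (1981). Gaussian measures and the density theorem. Commentationes Mathematicae Universitatis Carolinae 22, 181--193.

\item Stone, C.J. (1977). Consistent nonparametric regression. The Annals of Statistics 5, 595--645.

\item Ti\v ser, J. (1988). Differentiation theorem for Gaussian measures on Hilbert space. Transactions of the American Mathematical Society 308, 655--666.

\item Wang, Z. (2026). The Lebesgue differentiation theorem under renorming in infinite dimensions. arXiv:2612.20851.

\item Wang, Z., Yu, J., Zhang, F., Zhang, X. and Zhao, S. (2026). The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441.

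\end{list}

\end{document}
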